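# Hidden Pairs and Misreported Parameters in International Kidney Exchange: A Constant Approximation in Undominated Strategies for Bounded Cycle Lengths

Claude

*Autonomous unpublished manuscript*

## Abstract

A country in an international kidney exchange programme can hide recipient-donor pairs and understate its national cycle limit, segment size and segment number. Afterwards, it can match at home any of its pairs that the programme left uncovered. Colley, Manlove, Paulusma and Zhang (2025) asked how to handle hidden pairs and misreported parameters together.

We give a randomised mechanism without payments whose approximation ratio is bounded in terms of the international cycle limit $\ell$ alone, provided that no country plays a weakly dominated strategy. We assume that countries maximise their expected numbers of transplants, that they can only under-report, and that selected cycles are binding. A country may send several reports, false ones included, and we prove that adding the true report never harms it.

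If each cycle involves at most $q$ countries, then for any $\varepsilon>0$ we obtain the ratio
$$\ell+1+(1+\varepsilon)\,(q+1)!\,\min\{\ell/q,\;1+\ln \ell\}^q .$$
For three-way exchanges and small $\varepsilon$, this is below $29$. For fixed $q$ it is $(1+o(1))\ell$, which is asymptotically optimal. We show that the best ratio of a finite mechanism stops being $(1+o(1))\ell$ when $q$ reaches order $\ln\ell/\ln\ln\ell$. We also deduce that every finitely supported prior admits a Bayesian incentive compatible mechanism that attains our ratio on every instance. Our mechanism solves an NP-hard packing problem, and we do not claim polynomial running time.

## 1 Introduction

For a patient with kidney failure, a transplant from a living donor is usually the best treatment. Many patients have a willing donor with whom they are medically incompatible. A *Kidney Exchange Programme* (KEP) pools such recipient-donor pairs and arranges cycles in which each donor gives to the next recipient. Larger pools contain more cycles, so several European countries cooperate in *international KEPs* (IKEPs). Some optimise over a *merged pool*. Others use a *consecutive pool*, which contains only the pairs left over after national optimisation.

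A cycle must be feasible for every country on it. Each country limits the length of its national cycles. It may also limit how many consecutive transplants it performs in an international cycle (its *segment size*) and how often such a cycle enters it (its *segment number*).

The organiser depends on the countries for these parameters and for the pairs themselves. A country can withhold either in order to steer the programme towards cycles that contain more of its own recipients. It also has *recourse*: once the programme has chosen its cycles, the country can run a national exchange on all its uncovered pairs, reported or not. The organiser therefore cannot tell what a cycle is really worth to a country, since the cycle may destroy a national exchange that was never disclosed.

### 1.1 Existing Results

Country-specific parameters were modelled by Mincu et al. [14]. Colley, Manlove, Paulusma and Zhang [10] studied their complexity and manipulation. They proposed an individually rational (IR) mechanism that is incentive compatible (IC) with respect to segment size and segment number, with the ratio $\max\{c_{\rm int},d^*\}$. Here $c_{\rm int}$ is the largest length of a feasible international cycle, and $d^*$ is the largest number of such cycles meeting a given one. The latter grows with the pool, even for short cycles. They showed that their mechanism can be manipulated through the national cycle limit. They left open both this manipulation and the combination of misreported parameters with hidden pairs.

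Hiding pairs has mostly been studied for hospitals. Ashlagi and Roth [2] showed that IR can cost a factor linear in the cycle limit. For pairwise exchanges with recourse, Ashlagi, Fischer, Kash and Procaccia [1] gave a randomised IC 2-approximation and raised the question of longer cycles. Positive results for longer cycles or chains rely on random or semi-random graphs [2, 6, 16], or on each agent owning a single pair [11]. Cembrano et al. [9] obtain IC packing mechanisms by scaling down each agent's selected items separately. That is not possible here, because dropping a cycle affects all of its countries. We know of no published mechanism with a constant worst-case ratio for three-way exchanges under hiding and recourse.

Implementation in undominated strategies by finite or bounded mechanisms goes back to Börgers [7] and Jackson [12]. Babaioff, Lavi and Pavlov [4] used it to obtain approximation guarantees for auctions. Yamashita [17] and Li and Dworczak [13] compared it with implementation in dominant strategies.

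### 1.2 Our Focus

We allow all of the above manipulations at once, on arbitrary compatibility graphs. We do not assume that countries are truthful, share a prior or reach an equilibrium. We assume only that a country avoids a strategy if another one is never worse and sometimes better. Our research questions are:

- *Can an IKEP with bounded cycle length then guarantee a constant fraction of the maximum number of transplants?*
- *When do these manipulations cost substantially more than IR alone?*
- *Can such a guarantee be combined with truthful reporting?*

### 1.3 Our New Results

Our main contribution is the mechanism $\mathcal M_{\rm menu}$ of Section 3.2. Each country submits a *set* of reports. A packing is admissible if, for each country, some report says that the packing is feasible and costs no national transplants. The mechanism selects an admissible packing of maximum weight under random vertex weights.

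Theorem 2 shows that, whatever a country submits, it does at least as well by also submitting the truth. Theorem 3 deduces that every profile of undominated strategies achieves the ratio
$$\ell+1+(1+\varepsilon)\,(q+1)!\,\min\{\ell/q,\;1+\ln \ell\}^q .$$
Here $\ell$ is the international cycle limit, and $q\le\ell$ bounds the number of countries on a cycle. The benchmark is the merged-pool optimum for the *true* pools and parameters. Taking $q=\ell$ gives a bound that is independent of the number of countries, the pool sizes, the national cycle limits and $d^*$.

For the second question, Theorem 1 gives a lower bound for all finite mechanisms. Together, the two bounds locate a threshold (Corollary 1). Fix $\delta>0$. For $q\le(\frac12-\delta)\ln\ell/\ln\ln\ell$, the optimal ratio is $(1+o(1))\ell$, which is asymptotically what IR alone costs. For $q\ge(1+\delta)\ln\ell/\ln\ln\ell$, it is at least $\ell^{1+\delta-o(1)}$.

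Our solution concept is weaker than IC. To justify this choice, we include a short argument that IC mechanisms have no bounded ratio in our model for $\ell\ge6$ (Proposition 2). Truthfulness can be recovered in the Bayesian sense for every finitely supported prior, however correlated (Corollary 2). Section 4 contains open problems.

## 2 Preliminaries

We use the graph model of [10]. A *compatibility graph* is a directed graph $G$ without loops. Its vertices are recipient-donor pairs, partitioned into the pools $V_1,\dots,V_n$ of $n$ countries. A cycle $C$ has length $|C|$ and contains $u_i(C)$ vertices of $V_i$. It is *national* if it lies in one pool and *international* otherwise. A *$V_i$-segment* of an international cycle is a maximal subpath inside $V_i$.

A *packing* $\mathcal P$ is a set of vertex-disjoint cycles. We write $V(\mathcal P)$ for its vertex set, $\|\mathcal P\|=|V(\mathcal P)|$ for its *size*, and $u_i(\mathcal P)=|V(\mathcal P)\cap V_i|$.

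The programme publicly fixes integers $2\le q\le\ell$. International cycles must have length at most $\ell$ and involve at most $q$ countries. The choice $q=\min\{n,\ell\}$ imposes no restriction beyond length. An *international packing* consists only of international cycles that obey these two limits.

Country $i$ has a national cycle limit $\mathtt{ncl}_i$, a segment size $\mathtt{iss}_i$ and a segment number $\mathtt{isn}_i$. These are non-negative integers; an unbounded parameter can be replaced by $|V_i|$. Let $\Gamma$ denote all the parameters. A national cycle in $V_i$ is a *$\Gamma$-cycle* if its length is at most $\mathtt{ncl}_i$. An international cycle is a *$\Gamma$-cycle* if it obeys the two public limits and, for every $i$, has at most $\mathtt{isn}_i$ $V_i$-segments, each with at most $\mathtt{iss}_i$ vertices.

**Types and reports.** The *type* of country $i$ is $t_i=(V_i,\mathtt{ncl}_i,\mathtt{iss}_i,\mathtt{isn}_i)$, and an *instance* is $I=(t_1,\dots,t_n)$. Pairs carry verifiable medical data, which determine the arcs between them. A *report* $r\le t_i$ is a type $r=(R,\mathtt{ncl}',\mathtt{iss}',\mathtt{isn}')$ in which $R\subseteq V_i$ and no parameter exceeds its true value.

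For a vertex set $S$, let $\nu_r(S)$ be the maximum size of a packing of $G[R\setminus S]$ with cycles of length at most $\mathtt{ncl}'$. Put $\mathtt{nat}_i=\nu_{t_i}(\emptyset)$ and $\mathtt{nat}(I)=\sum_i\mathtt{nat}_i$. Let $\mathtt{opt}(I)$ be the maximum size of a packing of $\Gamma$-cycles.

**Mechanisms.** A *(finite) mechanism* gives each type $t_i$ a finite nonempty set $M_i(t_i)$ of messages, with $M_i(r)\subseteq M_i(t_i)$ whenever $r\le t_i$. It maps each message profile $m$ to a random packing $\mathcal P$. This must be a packing of $\Gamma$-cycles in every instance in which $m$ can be sent. The mechanism is *direct* if its messages are single reports.

The cycles of $\mathcal P$ are carried out, and each country then optimises nationally over its uncovered pairs. The *expected utility* of country $i$ and the *expected social welfare* are therefore
$$U_i(m)=\mathbb E\big[u_i(\mathcal P)+\nu_{t_i}(V(\mathcal P))\big],\qquad \mathrm{SW}(m)=\sum_iU_i(m).$$

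## 3 Manipulation with Hidden Pairs and Country-Specific Parameters

We first define our solution concept and prove lower bounds. We then present and analyse our mechanism.

### 3.1 Solution Concepts and Lower Bounds

For a country of type $t_i$, a message $m_i'$ *dominates* $m_i$ if $U_i(m_i',m_{-i})\ge U_i(m_i,m_{-i})$ for all types and messages of the other countries, with strict inequality at least once. Since message sets are finite, every message is undominated or is dominated by an undominated message. We consider two properties.

- **$\alpha$-approximation in undominated strategies:** $\mathtt{opt}(I)\le\alpha\cdot\mathrm{SW}(m)$ for every instance $I$ and every profile $m$ of undominated messages.
- **incentive compatibility (IC):** the mechanism is direct, and reporting $t_i$ maximises $U_i$ whatever the others report. Its ratio is measured under truthful reports.

A country can always stay out of the programme. Hence the cost of IR applies to every mechanism. The following example is that of [10, Proposition 3]; see also [2].

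**Proposition 1.** *For $n=2$, no mechanism is an $\alpha$-approximation in undominated strategies with $\alpha<\ell$.*

*Proof.* Let $V_1$ form a national $\Gamma$-cycle $C$ of length $c$. Through each vertex of $C$ but one, add an international $\Gamma$-cycle with $\ell-1$ new vertices of $V_2$. Fix an undominated message of country 2. Country 1 obtains $c$ by sending a message of a type with an empty pool, so it also obtains $c$ with some undominated message. All of $V_1$ is then covered with probability 1, which forces $C$ to be used. Thus the welfare is $c$, while $\mathtt{opt}(I)\ge(c-1)\ell$. Let $c\to\infty$. ∎

The next proposition explains why we do not ask for IC.

**Proposition 2.** *For $n=2$ and $\ell\ge6$, no IC mechanism has a bounded approximation ratio.*

*Proof.* Both countries have $\mathtt{ncl}=2$, $\mathtt{iss}=3$ and $\mathtt{isn}=1$. For each integer $o\ge0$, let $C_o=\langle x,a_o,a_o',b_o,b_o',b_o''\rangle$, with the first three vertices in $V_1$ and the others in $V_2$. These cycles share only $x$.

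At each of $a_o$ and $b_o$ we attach a *gadget*. This is a complete bipartite graph of national 2-cycles, with the attachment vertex on its left side. A gadget of *level* $j$ has $j$ right vertices. It is *cheap* if it has $j+1$ left vertices, and *dear* if it has $j\ge1$ left vertices. We name the vertices so that each gadget contains those of lower level.

Every matching of a complete bipartite graph extends to a maximum one. So the final utility of country $i$ depends only on its true gadgets and on which $C_o$ is selected. Its *gain* over $\mathtt{nat}_i$ is 3 if its gadget on that cycle is cheap, 1 if it is dear, and 0 if no $C_o$ is selected.

Let $O$ be a dyadic interval of $2^j$ indices. Let $t_i(O)$ consist of country $i$'s vertices on the cycles $C_o$ with $o\in O$, together with gadgets of level $j$. For $j\ge1$, let $O_1,O_2$ be the halves of $O$, and make country $i$'s gadgets cheap exactly on $O_i$. For $j=0$ they are cheap, so the instance is a bare 6-cycle.

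Suppose that an IC mechanism has ratio $\alpha$. Let $\mu(r_1,r_2)$ be its probability of selecting an international cycle on reports $r_1,r_2$. We claim that
$$\mu(t_1(O),t_2(O))\ge\gamma_j:=(3/2)^j/\alpha .$$
For $j=0$ this follows from the ratio. Let $j\ge1$. In the instance $(t_1(O_1),t_2(O))$, every international cycle gives country 2 a gain of 1, and country 2 could report $t_2(O_1)$. By IC and induction, $\mu(t_1(O_1),t_2(O))\ge\gamma_{j-1}$.

In the instance $(t_1(O),t_2(O))$, country 1 could report $t_1(O_1)$. Its truthful expected gain is therefore at least $3\gamma_{j-1}$. The same holds for country 2, by the symmetric argument. Each international cycle gives a total gain of 4, so $4\mu(t_1(O),t_2(O))\ge6\gamma_{j-1}$. This proves the claim, which is impossible for large $j$. ∎

We now give a lower bound for undominated strategies when cycles involve many countries. The graph is a multi-level version of the one in [10, Theorem 3]. The passage from undominated strategies to local incentive constraints is in the spirit of [17].

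**Theorem 1.** *Let $b\ge1$ and $L\ge2$, and suppose that $n=bL+1\le q$ and $\ell\ge1+bL(2^L-1)$. If a mechanism is an $\alpha$-approximation in undominated strategies, then*
$$\alpha\ \ge\ \left(\prod_{\lambda=1}^L\frac{\lambda\,2^{\lambda-1}}{2^\lambda-1}\right)^{b}.$$
*In particular, $\alpha\ge(4/3)^b$ for $L=2$, and $\alpha\ge L!/2^L$ for $b=1$.*

*Proof.* Put $k=bL$ and $g(\lambda)=L2^{\lambda-1}$, and write $[L]=\{1,\dots,L\}$. Country $k+1$ owns a single vertex $x$. For every $\sigma\in[L]^k$ that takes each value exactly $b$ times, we create a cycle $C_\sigma$ through $x$. On it, country $i\le k$ has $g(\sigma_i)$ vertices, divided into $L+1-\sigma_i$ segments.

To arrange the segments, proceed from $x$ in rounds $j=1,\dots,L$. Round $j$ contains one segment of each country with $\sigma_i\le L+1-j$, in non-decreasing order of $\sigma_i$. Consecutive segments then belong to different countries.

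The cycles share only $x$ and all have length $1+bL(2^L-1)$. The graph has no other cycles. For $\tau\in[L]^k$, let $I_\tau$ be the instance with $\mathtt{isn}_i=L+1-\tau_i$ for $i\le k$ and all other country parameters equal to $\ell$. Then $C_\sigma$ is a $\Gamma$-cycle of $I_\tau$ if and only if $\sigma\ge\tau$ coordinatewise. We call $\tau_i$ the *level* of country $i$.

Fix an undominated message of country $k+1$. A *plan* chooses an undominated message for every country $i\le k$ at every level. For a distribution over plans, let $U_i(\tau)$ be the resulting expected utility in $I_\tau$, and let $\mu(\tau)$ be the probability that a cycle is selected. Whenever $I_\tau$ has a $\Gamma$-cycle, $\mu(\tau)\ge1/\alpha$.

We claim that some distribution over plans satisfies
$$U_i(\tau)\ge U_i(\tau+e_i)\qquad\text{for all }i\le k\text{ and all }\tau\text{ with }\tau_i<L, \tag{1}$$
where $e_i$ is the $i$th unit vector. Suppose not. The vectors of differences in (1) then form a polytope disjoint from the non-negative orthant. By separation, there are $y_{i,\tau}\ge0$ such that every distribution over plans satisfies
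$$\sum_{i,\tau:\ \tau_i<L}y_{i,\tau}\big(U_i(\tau)-U_i(\tau+e_i)\big)<0. \tag{2}$$
Set $y_{i,\tau}=0$ when $\tau_i=L$. Consider the finite game in which player $(i,\lambda)$ chooses an undominated message of country $i$ at level $\lambda$ and receives $\sum_{\tau:\tau_i=\lambda}y_{i,\tau}U_i(\tau)$. By Nash's theorem, it has a mixed equilibrium.

For $\lambda<L$, every message available at level $\lambda+1$ is available at level $\lambda$. It gives the same utility at both levels, as there are no national cycles. So player $(i,\lambda)$ could imitate player $(i,\lambda+1)$, replacing each message, if necessary, by an undominated one that dominates it. In equilibrium this is not profitable. Summing over the players contradicts (2), and the claim follows.

Fix a distribution satisfying (1). Let $\lambda_1\ge\dots\ge\lambda_k$ list each level $b$ times, and let $\pi$ be a uniformly random permutation of $[k]$. For $0\le h\le k$, let $\tau^h$ give level $\lambda_j$ to country $\pi(j)$ for $j\le h$, and level 1 to the others. Put $\mu_h=\mathbb E_\pi\,\mu(\tau^h)$. Then $\mu_0\le1$ and $\mu_k\ge1/\alpha$.

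Any $h$ entries of $\sigma$ sum to at most $\lambda_1+\dots+\lambda_h$. Hence $\sigma\ge\tau^h$ forces $\sigma_{\pi(j)}=\lambda_j$ for all $j\le h$. Given $\pi(1),\dots,\pi(h)$, country $\pi(h+1)$ is uniform among the rest. Applying (1) repeatedly to this country and averaging gives
$$\mu_h\cdot\frac1{k-h}\sum_{j>h}g(\lambda_j)\ \ge\ \mu_{h+1}\,g(\lambda_{h+1}).$$
Let $\lambda=\lambda_{h+1}$. The remaining list contains at most $b$ copies of $\lambda$ and exactly $b$ copies of each smaller level. So the average on the left is at most $L(2^\lambda-1)/\lambda$. Thus $\mu_h\ge\mu_{h+1}\cdot\lambda2^{\lambda-1}/(2^\lambda-1)$. Multiplying over $h=0,\dots,k-1$ proves the theorem. ∎

### 3.2 Our Mechanism

In $\mathcal M_{\rm menu}$, a message of country $i$ is any nonempty set $m_i$ of reports $r\le t_i$. A report $r=(R,\mathtt{ncl}',\mathtt{iss}',\mathtt{isn}')$ of country $i$ *accepts* an international packing $\mathcal P$ if:

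1. $V(\mathcal P)\cap V_i\subseteq R$;
2. every cycle of $\mathcal P$ has at most $\mathtt{isn}'$ $V_i$-segments, each with at most $\mathtt{iss}'$ vertices; and
3. $\nu_r(V(\mathcal P))=\nu_r(\emptyset)$, that is, $\mathcal P$ leaves the reported national optimum intact.

An international packing is *admissible* for $m$ if, for every $i$, some report in $m_i$ accepts it. This can be decided from the messages alone, and admissible packings consist of $\Gamma$-cycles. We record two facts.

- **(A1)** A report that accepts $\mathcal P$ accepts every subset of $\mathcal P$, since $\nu_r$ is non-increasing.
- **(A2)** Every report of country $i$ accepts every international packing that avoids $V_i$.

Fix $\varepsilon>0$ and $p\in(0,1)$. Define $\eta\in(0,1)$ by $(1-\eta)^{-q}=1+\varepsilon$, and put
$$\beta=(1+\varepsilon)\,(q+1)!\,\min\{\ell/q,\;1+\ln\ell\}^q .$$
We also fix a linear order on all possible packings, independently of the messages. All random choices below are independent.

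> **Algorithm 1: The mechanism $\mathcal M_{\rm menu}$**
>
> **Input:** a message profile $m$. **Output:** an international packing.
>
> **Step 1.** Give each country $i$ a *rate* $\rho_i\in[1,\ell]$. If $\ell/q\le1+\ln\ell$, set $\rho_i=\ell$. Otherwise set $\rho_i=\min\{\ell,e^{Y_i}\}$, with $Y_i$ uniform on $[0,1+\ln\ell]$.
>
> **Step 2.** For each $i$, draw $z_i\in[0,1]$ with density $\varphi(z)=1-\eta+2\eta z$.
>
> **Step 3.** Call a cycle $C$ *eligible* if $|C|\le\rho_iu_i(C)$ for every country $i$ on $C$. Give it the weight $w(C)=|C|-\sum_i\rho_iz_iu_i(C)$.
>
> **Step 4.** Among the admissible packings of eligible cycles, let $\mathcal P_m$ be one of maximum total weight, breaking ties by the fixed order.
>
> **Step 5.** Return $\mathcal P_m$ with probability $p$, and the empty packing otherwise.

National cycles are left to the countries. By condition 3, a country that sends $\{t_i\}$ receives at least $\mathtt{nat}_i$ transplants in every outcome, whatever the others send. In this sense $\mathcal M_{\rm menu}$ is IR. A country that includes false reports may lose national transplants, and Step 5 limits the resulting loss of welfare.

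We give two examples before the analysis.

**Example 1.** Let $n=2$ and $\ell=5$. Suppose that the only cycles are two $\Gamma$-cycles $C$ and $D$, which share a single vertex, owned by country 2. Let $|C|=4$, $u_1(C)=3$, $|D|=5$ and $u_1(D)=1$. If size is maximised, disclosing its vertex on $D$ lowers the utility of country 1 from 3 to 1.

Now use Steps 3 and 4, with country 2 truthful and $\rho_1=\rho_2=5$. For illustration, take $z_2=0$ and $z_1$ uniform. The weights are $w(C)=4-15z_1$ and $w(D)=5-5z_1$. With $D$ hidden, country 1 expects $3\cdot\frac4{15}=\frac45$ transplants. With $D$ disclosed, it expects 1. In both cases, its expectation is one fifth of the maximum weight at $z_1=0$. ⋄

**Example 2.** Suppose that the only cycles are the $\Gamma$-cycles $\langle a,b\rangle$ and $\langle a,a',a'',v\rangle$, where $v\in V_2$ and all other vertices are in $V_1$. The true type of country 1 does not accept the second cycle, so $\{t_1\}$ yields two transplants. If country 2 is truthful, adding a report that hides $b$ yields three with positive probability. So false reports can be useful, and our analysis must allow for them. ⋄

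Let $W_m\ge0$ be the weight of $\mathcal P_m$, and define the *potential* $\Phi(m)=\mathbb E[W_m]$. Enlarging a message cannot decrease $W_m$.

The next lemma uses the standard envelope identity (see [15]), which we prove directly. Random perturbations are used to sample such an integral in [3], there in order to compute payments.

**Lemma 1.** *Let $m'$ be obtained from $m$ by enlarging the message of country $i$. Then*
$$\mathbb E[u_i(\mathcal P_{m'})]-\mathbb E[u_i(\mathcal P_m)]\ \ge\ \frac\eta\ell\big(\Phi(m')-\Phi(m)\big).$$

*Proof.* Fix all rates and all $z_j$ with $j\ne i$, and regard $W_m$ as a function of $z=z_i$. Eligibility does not depend on $z$. The weight of a packing $\mathcal P$ is affine in $z$, with slope $-\rho_iu_i(\mathcal P)$. So $W_m$ is a maximum of finitely many affine functions. It is continuous and piecewise linear, and its derivative is $-\rho_iu_i(\mathcal P_m)$ at all but finitely many points. The same holds for $m'$.

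Put $\Delta(z)=W_{m'}(z)-W_m(z)\ge0$. We claim that $\Delta(1)=0$. At $z=1$, every eligible cycle $C$ that meets $V_i$ has weight at most $|C|-\rho_iu_i(C)\le0$. Deleting these cycles from $\mathcal P_{m'}$ does not decrease its weight. By (A1) and (A2), the remaining packing is admissible for $m$. This proves the claim.

Integrating by parts, and using $\varphi'=2\eta$ and $0<\varphi\le2$, we obtain
$$
\begin{aligned}
\rho_i\int_0^1\big(u_i(\mathcal P_{m'})-u_i(\mathcal P_m)\big)\varphi(z)\,dz
&=-\int_0^1\Delta'(z)\varphi(z)\,dz\\
&=\varphi(0)\Delta(0)+2\eta\int_0^1\Delta(z)\,dz\\
&\ge\eta\int_0^1\Delta(z)\varphi(z)\,dz .
\end{aligned}
$$
Divide by $\rho_i\le\ell$ and take expectations over the remaining variables. ∎

Lemma 1 counts only international transplants. An arbitrary extra report may still hurt a country by destroying national cycles. The true report cannot do so. It plays the role of the favourite candidate in approval voting [8], whom it is always safe to add to a ballot.

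**Theorem 2.** *Let $m$ be any message profile of $\mathcal M_{\rm menu}$, and let $m'=(m_i\cup\{t_i\},m_{-i})$. Then*
$$U_i(m')-U_i(m)\ \ge\ \frac{p\eta}\ell\big(\Phi(m')-\Phi(m)\big)\ \ge\ 0 .$$

*Proof.* Define $\mathrm{loss}_i(\mathcal P)=\mathtt{nat}_i-\nu_{t_i}(V(\mathcal P))\ge0$. Then
$$U_i(m)=\mathtt{nat}_i+p\,\mathbb E\big[u_i(\mathcal P_m)-\mathrm{loss}_i(\mathcal P_m)\big],$$
and likewise for $m'$. Run the mechanism on $m$ and $m'$ with the same random choices.

Every packing admissible for $m$ is admissible for $m'$. So if $\mathcal P_{m'}$ is admissible for $m$, the fixed tie-breaking order gives $\mathcal P_{m'}=\mathcal P_m$. Otherwise, $\mathcal P_{m'}$ must be accepted by the new report $t_i$, and condition 3 gives $\mathrm{loss}_i(\mathcal P_{m'})=0$.

In both cases $\mathrm{loss}_i(\mathcal P_{m'})\le\mathrm{loss}_i(\mathcal P_m)$. The theorem now follows from Lemma 1. ∎

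We next bound the potential from below.

**Lemma 2.** *If $\mathcal Q$ is admissible for $m$, then $\Phi(m)\ge\|\mathcal Q\|/\beta$.*

*Proof.* Put $w^+(C)=\max\{w(C),0\}$ if $C$ is eligible, and $w^+(C)=0$ otherwise. By (A1), $W_m\ge\sum_{C\in\mathcal Q}w^+(C)$. It suffices to show that $\mathbb E[w^+(C)]\ge|C|/\beta$ for each $C\in\mathcal Q$.

Suppose that $C$ involves countries $1,\dots,k$, where $2\le k\le q$. Put $a_i=|C|/u_i(C)\in[1,\ell]$. The cycle is eligible exactly when $\rho_i\ge a_i$ for all $i\le k$. Fix such rates and substitute $y_i=\rho_iz_i/a_i$, so that $w(C)=|C|(1-\sum_iy_i)$.

Since $a_i\le\rho_i$, every point of the simplex $\{y\ge0:\sum_iy_i\le1\}$ corresponds to some $z\in[0,1]^k$. The integral of $1-\sum_iy_i$ over this simplex is $1/(k+1)!$. Using $\varphi\ge1-\eta$ and then averaging over the independent rates, we get
$$\mathbb E[w^+(C)]\ \ge\ |C|\,\frac{(1-\eta)^k}{(k+1)!}\prod_{i=1}^k\mathbb E\Big[\frac{a_i}{\rho_i}\mathbf 1_{\{\rho_i\ge a_i\}}\Big]. \tag{3}$$
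Note that $(1-\eta)^k\ge1/(1+\varepsilon)$.

First suppose that $\ell/q\le1+\ln\ell$, so that all rates equal $\ell$. Since $\sum_iu_i(C)=|C|$, the AM–GM inequality gives $\prod_ia_i\ge k^k$. The product in (3) is thus at least $(k/\ell)^k$. The function $f(k)=(k+1)!\,(\ell/k)^k$ is increasing on $\{2,\dots,\ell\}$, because for $2\le k<\ell$,
$$\frac{f(k+1)}{f(k)}=\frac{k+2}{k+1}\,\ell\,\Big(\frac k{k+1}\Big)^k>\frac\ell e>1 .$$
Hence the right-hand side of (3) is at least $|C|/((1+\varepsilon)f(q))=|C|/\beta$.

Now suppose that the rates are random. For every $a\in[1,\ell]$,
$$\mathbb E\Big[\frac a{\rho_i}\mathbf 1_{\{\rho_i\ge a\}}\Big]=\frac1{1+\ln\ell}\Big(\int_{\ln a}^{\ln\ell}ae^{-y}\,dy+\frac a\ell\Big)=\frac1{1+\ln\ell}.$$
Since $k\le q$, the right-hand side of (3) is again at least $|C|/\beta$. ∎

Let $\mathtt{ext}(I)$ be the maximum size of an international packing that is accepted by all the true types. This is the largest number of transplants that a consecutive pool can add, over all choices of maximum national packings.

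**Lemma 3.** *Every instance satisfies $\mathtt{opt}(I)\le(\ell+1)\,\mathtt{nat}(I)+\mathtt{ext}(I)$.*

*Proof.* Choose a maximum packing of national $\Gamma$-cycles in each country. Let $K$ be the set of vertices that these packings cover, so $|K|=\mathtt{nat}(I)$. Consider a maximum packing of $\Gamma$-cycles in $G$. Its national cycles cover at most $\mathtt{nat}(I)$ vertices. At most $|K|$ of its international cycles meet $K$, and these cover at most $\ell\,\mathtt{nat}(I)$ vertices. Its remaining cycles avoid $K$, so they form a packing that every true type accepts. ∎

We can now prove our main result.

**Theorem 3.** *Let $I$ be any instance. Let $m$ be a message profile of $\mathcal M_{\rm menu}$ in which every message is undominated or contains its sender's true type. Then*
$$\mathrm{SW}(m)\ \ge\ (1-p)\,\mathtt{nat}(I)+\frac p\beta\,\mathtt{ext}(I).$$
*For $p=\beta/(\ell+1+\beta)$, this gives $\mathtt{opt}(I)\le(\ell+1+\beta)\,\mathrm{SW}(m)$. In particular, $\mathcal M_{\rm menu}$ is then an $(\ell+1+\beta)$-approximation in undominated strategies.*

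*Proof.* We first note that, for every $i$ and all messages $\tilde m_{-i}$ of the other countries,
$$U_i(m_i\cup\{t_i\},\tilde m_{-i})=U_i(m_i,\tilde m_{-i}). \tag{4}$$
This is trivial if $t_i\in m_i$. Otherwise $m_i$ is undominated. By Theorem 2, $m_i\cup\{t_i\}$ is never worse than $m_i$, so it is never strictly better either.

Since $p\eta>0$, Theorem 2 and (4) give
$$\Phi(m_i\cup\{t_i\},\tilde m_{-i})=\Phi(m_i,\tilde m_{-i})\qquad\text{for all }\tilde m_{-i}.$$
We may therefore add the true types to the messages one country at a time without changing the potential. So $\Phi(m)=\Phi(m^*)$, where $m_i^*=m_i\cup\{t_i\}$ for all $i$. A packing that attains $\mathtt{ext}(I)$ is admissible for $m^*$. By Lemma 2, $\Phi(m)\ge\mathtt{ext}(I)/\beta$.

With probability $1-p$, Step 5 returns the empty packing, and the countries perform $\mathtt{nat}(I)$ transplants. Otherwise at least $\|\mathcal P_m\|\ge W_m$ transplants take place. This proves the first inequality. For the stated value of $p$, its right-hand side equals
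$$\frac{(\ell+1)\,\mathtt{nat}(I)+\mathtt{ext}(I)}{\ell+1+\beta},$$
and Lemma 3 completes the proof. ∎

For $\ell=q=3$, the ratio is $28+24\varepsilon$. In general, let $\alpha^*(\ell,q)$ be the infimum of the ratios that can be achieved in undominated strategies for every number of countries.

**Corollary 1.** *Fix $\delta>0$ and let $\ell\to\infty$.*

1. *If $2\le q\le(\frac12-\delta)\ln\ell/\ln\ln\ell$, then $\alpha^*(\ell,q)=(1+o(1))\ell$.*
2. *If $(1+\delta)\ln\ell/\ln\ln\ell\le q\le\ell$, then $\alpha^*(\ell,q)\ge\ell^{1+\delta-o(1)}$.*

*Proof.* In the first case, $(q+1)!\le(q+1)^q\le(1+\ln\ell)^q$ for large $\ell$. With $\varepsilon=1$, we get $\beta\le2(1+\ln\ell)^{2q}\le\ell^{1-2\delta+o(1)}$. Now apply Theorem 3 and Proposition 1.

In the second case, take $b=1$ and $L=\lceil(1+\delta)\ln\ell/\ln\ln\ell\rceil-1$. Then $L+1\le q$ and $L2^L=\ell^{o(1)}$, so Theorem 1 applies for large $\ell$. It gives the bound $L!/2^L=\ell^{1+\delta-o(1)}$. ∎

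**Remark 1.** The proof of Theorem 3 uses (4) only in the true instance. So the theorem remains valid if each country judges domination over any set of instances that includes the true one, and over all messages of the others. It does not matter how much the countries know about each other's types. ⋄

**Remark 2.** Messages need not be long. We may require the reports in a message to be totally ordered by $\le$. Adding $t_i$ preserves this property, so all proofs are unchanged. A message then contains at most $|V_i|+\mathtt{ncl}_i+\mathtt{iss}_i+\mathtt{isn}_i+1$ reports. Step 4 still involves cycle packing, which is NP-hard in general, as it is for merged and consecutive pools [10]. ⋄

**Remark 3.** Lemmas 1–3 and Theorems 2 and 3 do not use the particular form of the parameters. A type may specify an arbitrary family of cycles that the country can take part in, and a report may specify any subfamily. Condition 2 then asks that each cycle of $\mathcal P$ meeting $V_i$ belongs to the reported family, and $\nu_r$ uses the national cycles of that family. The same proofs apply. This covers the further parameters of [14], as well as countries that falsely declare particular transplants unacceptable. ⋄

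### 3.3 Bayesian Incentive Compatible Mechanisms

Suppose now that the instance is drawn from a commonly known prior, and that each country observes its own type. A direct mechanism is *Bayesian IC* if truthful reporting maximises each country's conditional expected utility when the others are truthful. It is *interim IR* if this utility is at least $\mathtt{nat}_i$. The results of [2, 16] give near-optimal welfare for particular random graph models. The following gives a constant ratio for arbitrary finitely supported priors.

**Corollary 2.** *For every prior with finite support, there is a Bayesian IC and interim IR direct mechanism whose expected welfare under truthful reports is at least $\mathtt{opt}(I)/(\ell+1+\beta)$ on every instance $I$.*

*Proof.* Consider the Bayesian game induced by $\mathcal M_{\rm menu}$ with $p=\beta/(\ell+1+\beta)$. Restrict each type to the messages that contain it. The restricted game is finite, so it has a mixed equilibrium $s$. By Theorem 2, each excluded message is no better than some permitted one. Hence $s$ is also an equilibrium of the unrestricted game. For a type $r$ of country $i$ that has probability zero, put $s_i(r)=\{r\}$.

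On reports $(r_1,\dots,r_n)$, the direct mechanism draws each $m_i$ independently from $s_i(r_i)$ and runs $\mathcal M_{\rm menu}$. Every message of a type $r_i\le t_i$ is available to $t_i$. A misreport is therefore a deviation from $s$, and is not profitable. Sending $\{t_i\}$ would guarantee $\mathtt{nat}_i$, which gives interim IR. Under truthful reports, every message contains its sender's type, so Theorem 3 gives the welfare bound. ∎

## 4 Conclusion

For every fixed international cycle limit, an IKEP can secure a constant fraction of the optimum in expectation while countries hide pairs, understate their parameters and use recourse. It suffices to let them send several reports and to assume that they avoid dominated strategies. When each cycle involves few countries, the worst-case ratio is asymptotically the one that IR already imposes.

Our constants are large, and we have not evaluated $\mathcal M_{\rm menu}$ by simulation. For $q=\ell$, Theorems 1 and 3 give
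$$(4/3)^{\lfloor(\ell-1)/6\rfloor}\ \le\ \alpha^*(\ell,\ell)\ \le\ (\ell+1)!+\ell+1 .$$
We do not know whether the growth is exponential or factorial. Nor do we know whether, for fixed $\ell$ and arbitrarily many countries, a constant ratio is possible in polynomial time given an oracle for the national problems.

Our analysis also relies on selected cycles being binding and on countries acting individually. Further work could consider countries that reject proposed cycles [5], coalitions of countries, and long chains started by non-directed donors.
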